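# On the Optimal Convexification of Some Spectral Sets over Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection-based convexification of a spectral set rests on one majorization constraint, which is the same for all spectral sets of a given system. We determine the least rank of a homogeneous cone over which this constraint can be modeled. It is exactly $2n-2$ for the eigenvalues of real symmetric $n\times n$ matrices, where the standard semidefinite model has rank $2n^2-2n-2$. It is exactly $2n$ for the singular values of real $n\times m$ matrices, for every $m\ge n$. No cone with a smaller self-concordance parameter can be used, homogeneous or not. We also prove linear bounds for all Euclidean Jordan algebras and all finite reflection groups. The proof shows that every regular polygon is a projected slice of a homogeneous cone of rank three.

## 1 Introduction

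Let $\mathbb E$ be a finite-dimensional real inner-product space, and let $\lambda$ map $\mathbb E$ onto a closed convex cone $\mathcal K\subseteq\mathbb R^n$. Following Gowda [Gow19], $(\mathbb E,\mathbb R^n,\lambda)$ is a *Fan–Theobald–von Neumann (FTvN) system* if

- **(P1)** $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle$ for all $x,y\in\mathbb E$;
- **(P2)** for each $y\in\mathbb E$ and $u\in\mathcal K$, equality holds for some $x\in\lambda^{-1}(u)$.

We are mainly concerned with two systems.

- **(E1)** $\mathbb E=\mathbb S^n$ with $n\ge2$, $\lambda$ is the eigenvalue map, and $\mathcal K=\mathbb R^n_\downarrow$. We put $r:=n-1$.
- **(E2)** $\mathbb E=\mathbb R^{n\times m}$ with $n\le m$, $\lambda$ is the singular-value map, and $\mathcal K=\mathbb R^n_\downarrow\cap\mathbb R^n_+$. We put $r:=n$.

Zhao [Zha24a, Zha24b], extending work of Kim, Tawarmalani and Richard [KTR22], described the convex hulls of spectral sets as projections. By [Zha24b, Theorem 3.2], every $\mathcal C\subseteq\mathbb R^n$ that meets $\mathcal K$ satisfies

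$$\operatorname{conv}\lambda^{-1}(\mathcal C)=\{x\in\mathbb E:\ \exists\,u\in\operatorname{conv}(\mathcal C\cap\mathcal K)\ \text{ s.t. }\ \lambda(x)-u\in\mathcal K^\circ\}.\tag{1.1}$$

This formula is exact and needs no invariance of $\mathcal C$. What can still be improved is the cost of imposing its last constraint.

Call a convex set $\mathcal N\subseteq\mathbb E\times\mathbb R^n$ a *model* if, for all $u\in\mathcal K$,

$$(x,u)\in\mathcal N\iff\lambda(x)-u\in\mathcal K^\circ.\tag{1.2}$$

The models are precisely the convex constraints that can replace the last constraint in (1.1) for all $\mathcal C$ at once. We measure a model by the least rank of a homogeneous cone of which it is a projected slice. The cones $\mathbb R^s_+$ and $\mathbb S^s_+$ are homogeneous of rank $s$, so this extends the usual size of linear and semidefinite formulations. The rank is also the optimal barrier parameter of the cone [GT98], whose square root governs the iteration bounds of path-following methods.

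The standard model treats the Ky Fan inequalities one at a time [BN01, Section 4.2]. For (E1) it is used by Saunderson and Parrilo [SP15], and Sanyal and Saunderson [SS20, Theorem 4.2] compute its size as $2n^2-2n-2$. For (E2) the same approach gives size $O(nm)$. For diagonal matrices, sorting networks give $O(n\log n)$, which is optimal for linear programming [Goe15, KTR22].

### 1.1 Main Contributions

(a) For (E1) and (E2), we construct a model over a homogeneous cone of rank $2r$. We prove that no model exists over any cone with barrier parameter below $2r$ (Theorem 3.1). The construction lets all the Ky Fan inequalities share one $n\times n$ block.

(b) We obtain the exact value under a rank constraint as well. For spectra of rank at most $k$ in (E2), it is $n+k$. For Zhao's $k$-sparse ellipsoids with $k=o(n)$, the resulting formulation is optimal up to a factor $1+o(1)$, even among formulations designed for the particular set (Example 3.1).

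(c) We prove linear bounds for all Euclidean Jordan algebras and all finite reflection groups (Theorem 3.2). For reflection groups, no bound in terms of the group's rank holds for semidefinite models. For general FTvN systems, no finite bound holds even over homogeneous cones (Remark 3.3).

Our cones are in general not self-dual, and their dimension is large. The gain is in rank, and we do not claim a smaller semidefinite formulation.

### 1.2 Notations

Let $[n]:=\{1,\dots,n\}$, $\omega_j:=e_1+\dots+e_j$ and $\omega_0:=0$. The polar cone of $\mathcal K$ is $\mathcal K^\circ$. Matrices carry the trace inner product and the Frobenius norm. The symbol $\mathbf 1[\cdot]$ equals one if its argument is true and zero otherwise. We write $\prec$ and $\prec_{\rm w}$ for majorization and weak majorization.

## 2 Preliminaries

A closed, pointed, full-dimensional convex cone is *homogeneous* if its linear automorphisms act transitively on its interior. By Vinberg [Vin63], such a cone has a simply transitive group of automorphisms that are triangular, with positive diagonal, in a common basis. This group is unique up to conjugacy. The *rank* of the cone is the codimension of the unipotent subgroup in it.

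Rank is additive under products. The cone of squares of a Euclidean Jordan algebra of rank $s$ is homogeneous of rank $s$. A homogeneous cone of rank $s$ has a self-concordant barrier with parameter $s$ [GT98].

**Definition 2.1 (Lift).** Let $\mathcal H$ be a closed convex cone with nonempty interior. A set $\mathcal Z$ has an *$\mathcal H$-lift* if

$$\mathcal Z=\{\pi(w):\ w\in\mathcal L,\ \mathcal A(w)\in\mathcal H\}$$

for a finite-dimensional affine space $\mathcal L$ and affine maps $\pi,\mathcal A$. We write $\operatorname{hxc}(\mathcal Z)$ for the least rank of a homogeneous cone $\mathcal H$ with this property.

Affine images, preimages and sections do not increase $\operatorname{hxc}$. It is subadditive under products and intersections.

Our lower bounds use the following result.

**Lemma 2.1** ([Nes04, Theorem 4.3.1]). *Let a closed convex set $\mathcal H$ have a self-concordant barrier with parameter $\nu$. Let $\bar h\in\operatorname{int}\mathcal H$, let $p_1,\dots,p_d$ be recession directions, and let $\alpha_i,\beta_i>0$. If $\bar h-\beta_ip_i\notin\operatorname{int}\mathcal H$ for all $i$ and $\bar h-\sum_i\alpha_ip_i\in\mathcal H$, then $\nu\ge\sum_i\alpha_i/\beta_i$.*

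**Lemma 2.2.** *Let $\mathcal Z$ have an $\mathcal H$-lift, where $\mathcal H$ has a self-concordant barrier with parameter $\nu$. Let $z_0,\dots,z_d\in\mathcal Z$. Suppose that affine functions $\ell_1,\dots,\ell_d$ are nonnegative on $\mathcal Z\cap\operatorname{aff}\{z_0,\dots,z_d\}$ and satisfy*

$$\ell_i(z_j)=0\quad(j<i),\qquad \ell_i(z_i)>0.$$

*Then $\nu\ge d$. In particular, $\nu\ge d$ if an affine section of $\mathcal Z$ is a $d$-dimensional polytope.*

*Proof.* Choose $w_j\in\mathcal L$ with $\pi(w_j)=z_j$ and $h_j:=\mathcal A(w_j)\in\mathcal H$. Fix $\eta>0$. For small $\varepsilon>0$, put $p_j:=\varepsilon^jh_j$ and $h:=p_0+\dots+p_d$.

For $i\in[d]$, write $h-(1+\eta)p_i=\sum_j\gamma_jh_j$, where $\gamma_i=-\eta\varepsilon^i$ and $\gamma_j=\varepsilon^j$ for $j\neq i$. Then $\gamma:=\sum_j\gamma_j>0$ and

$$\sum_j\gamma_j\ell_i(z_j)=-\eta\varepsilon^i\ell_i(z_i)+O(\varepsilon^{i+1})<0.$$

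Hence $\gamma^{-1}\sum_j\gamma_jz_j\notin\mathcal Z$, and so $h-(1+\eta)p_i\notin\mathcal H$.

Since $\mathcal H$ is closed, the same holds with $\bar h:=h+e$ in place of $h$, for a small $e\in\operatorname{int}\mathcal H$. Also $\bar h-\sum_{i=1}^dp_i=p_0+e\in\mathcal H$. Lemma 2.1 gives $\nu\ge d/(1+\eta)$, and we let $\eta\downarrow0$.

For a polytope, take faces $F_0\subset\dots\subset F_d$ with $\dim F_i=i$. Choose $z_0\in F_0$ and $z_i\in F_i\setminus F_{i-1}$, and let $\ell_i$ expose $F_{i-1}$. $\square$

## 3 Main Results

### 3.1 First Result

For $k\in[r]$, define the face

$$\mathcal K_k:=\begin{cases}\{u\in\mathcal K:\ u_{k+1}=\dots=u_n\}&\text{in (E1)},\\ \{u\in\mathcal K:\ u_i=0\text{ for }i>k\}&\text{in (E2)}.\end{cases}$$

Thus $\mathcal K_r=\mathcal K$. A *model on $\mathcal K_k$* is a convex set that satisfies (1.2) for all $u\in\mathcal K_k$.

**Theorem 3.1.** *Consider (E1) or (E2), or the restriction of either to diagonal matrices, and let $k\in[r]$.*

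1. *Some model on $\mathcal K_k$ has a lift over a homogeneous cone of rank $r+k$.*
2. *If a model on $\mathcal K_k$ has a lift over a cone with a self-concordant barrier of parameter $\nu$, then $\nu\ge r+k$.*

*In particular, the least value of $\operatorname{hxc}$ over all models on $\mathcal K$ is $2n-2$ in (E1) and $2n$ in (E2).*

Together with (1.1), this gives the following.

**Corollary 3.1.** *In (E1) and (E2), if $\emptyset\ne\mathcal C\cap\mathcal K\subseteq\mathcal K_k$, then*

$$\operatorname{hxc}\big(\operatorname{conv}\lambda^{-1}(\mathcal C)\big)\le\operatorname{hxc}\big(\operatorname{conv}(\mathcal C\cap\mathcal K)\big)+r+k.$$

Part 2 of the theorem concerns constraints that work for every $\mathcal C$, so a particular hull may have a cheaper lift. In the following example there is little room for that.

**Example 3.1.** In (E2), let $1\le k<n$ and $\Sigma\succ0$. Take the $k$-sparse ellipsoid of [Zha24b, Example 3.2],

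$$\mathcal C=\{u:\ \|u\|_0\le k,\ u^\top\Sigma u\le1\}.$$

The set $\mathcal C\cap\mathcal K$ is given by linear equations, $k$ linear inequalities and one second-order cone constraint, which has rank two. We claim that

$$n-1\le\operatorname{hxc}\big(\operatorname{conv}\lambda^{-1}(\mathcal C)\big)\le n+2k+2.$$

The upper bound is Corollary 3.1. For the lower bound, strict convexity of the ellipsoid shows that $\langle\omega_n,\cdot\rangle$ has a unique maximizer $u^*$ on $\mathcal C\cap\mathcal K$. It satisfies $u_1^*>0=u_n^*$. By (1.1), the diagonal matrices in the hull whose entries sum to $\langle\omega_n,u^*\rangle$ form the permutahedron of $u^*$. This polytope has dimension $n-1$, so Lemma 2.2 applies.

To prove Theorem 3.1, we first introduce the cones. Fix integers $a,b\ge0$ and $n,N\ge1$. Let $\mathbb G$ be the space of symmetric matrices of order $aN+n$ whose leading $aN\times aN$ block has the form $\operatorname{Diag}(\delta)\otimes I_N$ with $\delta\in\mathbb R^a$. For $G\in\mathbb G$, $E_i\in\mathbb R^{(aN+n)\times N}$ and $c_i\in\mathbb R$, put

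$$q_i(Y):=c_i-2\langle E_i,Y\rangle+\langle Y,GY\rangle,\qquad Y\in\mathbb R^{(aN+n)\times N}.$$

Define

$$\mathcal H(a,n,b;N):=\big\{(G,(E_i,c_i)_{i\in[b]}):\ G\succeq0,\ \ q_i(Y)\ge0\ \text{ for all } i\in[b]\text{ and all }Y\big\}.$$

For fixed $Y$, both $q_i(Y)$ and $\langle Y,GY\rangle$ are linear functionals that are nonnegative on this cone. The cases $(a,b)=(1,0)$ and $(0,1)$ are familiar matrix-fractional cones (cf. [NN94]).

**Lemma 3.1.** *For every $N$, the cone $\mathcal H(a,n,b;N)$ is homogeneous of rank $a+n+b$.*

*Proof.* The cone is closed, convex and pointed. Its interior is given by $G\succ0$ and $c_i>\langle E_i,G^{-1}E_i\rangle$ for all $i$.

Let $T$ be lower triangular with positive diagonal and leading block $\operatorname{Diag}(d)\otimes I_N$. Let $s_i>0$, and let $Z_i$ be arbitrary matrices of the size of $E_i$. Replace $G$ by $TGT^\top\in\mathbb G$, and $q_i(Y)$ by $s_i^2\,q_i(s_i^{-1}T^\top Y-Z_i)$. In coordinates,

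$$E_i\mapsto s_iT(E_i+GZ_i),\qquad c_i\mapsto s_i^2\big(c_i+2\langle E_i,Z_i\rangle+\langle Z_i,GZ_i\rangle\big).$$

These substitutions form a group of linear automorphisms of the cone. They send the point $G=I$, $E_i=0$, $c_i=1$ to

$$G=TT^\top,\qquad E_i=s_iTZ_i,\qquad c_i=s_i^2(1+\|Z_i\|^2).$$

Each interior point arises exactly once. Indeed, $T$ must be the Cholesky factor of $G$, which has the required leading block. Then $s_i^2=c_i-\|T^{-1}E_i\|^2$ and $Z_i=s_i^{-1}T^{-1}E_i$. So the action is simply transitive.

Order the coordinates as follows: first $\delta$, then the remaining entries $G_{\alpha\beta}$ by increasing $\alpha+\beta$, then the entries of the $E_i$ by increasing row index, and finally the $c_i$. In this order the group is triangular. Its diagonal entries are $d_j^2$, $T_{\alpha\alpha}T_{\beta\beta}$, $s_iT_{\alpha\alpha}$ and $s_i^2$.

An element is therefore unipotent exactly when the $d_j$, the last $n$ diagonal entries of $T$, and the $s_i$ all equal one. These are $a+n+b$ independent conditions. $\square$

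The next lemma is the key to the construction. Write $\mathcal O_j:=\lambda^{-1}(\omega_j)$. This is the set of orthogonal projections of rank $j$ in (E1), and the set of partial isometries of rank $j$ in (E2). For $x\in\mathcal O_j$, define an $N\times n$ matrix by

$$A_x:=x\quad\text{in (E1), with }N=n;\qquad A_x:=\frac1{\sqrt2}\begin{bmatrix}xx^\top\\ x^\top\end{bmatrix}\quad\text{in (E2), with }N=n+m.$$

**Lemma 3.2.** *For $x\in\mathcal O_j$ and $y\in\mathcal O_l$,*

$$\|A_xA_x^\top-A_xA_y^\top\|^2=j-\langle x,y\rangle,\qquad \|A_yA_y^\top-A_xA_y^\top\|^2=l-\langle x,y\rangle.$$

*Proof.* The matrices $Q:=A_x^\top A_x$ and $P:=A_y^\top A_y$ are orthogonal projections of ranks $j$ and $l$. In both systems,

$$A_xQ=A_x,\qquad A_yP=A_y,\qquad 2\langle A_x,A_y\rangle=\langle Q,P\rangle+\langle x,y\rangle.$$

Therefore

$$\|A_x(A_x-A_y)^\top\|^2=\operatorname{tr}\big((A_x-A_y)Q(A_x-A_y)^\top\big)=j-2\langle A_x,A_y\rangle+\langle Q,P\rangle=j-\langle x,y\rangle.$$

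Exchanging $x$ and $y$ and transposing gives the second identity. $\square$

Both identities contain the same product $A_xA_y^\top$, whose inner dimension is $n$. Their other terms depend on $x$ alone or on $y$ alone. This is why one block of rank $n$ can serve all pairs $(j,l)$.

*Proof of Theorem 3.1.* Let

$$\mathcal M:=\{(x,u):\ u\in\mathcal K_k,\ \lambda(x)-u\in\mathcal K^\circ\}.$$

For $l\in[r]$ and $y\in\mathcal O_l$, put $\ell_y(x,u):=\langle\omega_l,u\rangle-\langle y,x\rangle$. The cone $\mathcal K$ is generated by $\omega_1,\dots,\omega_r$, together with $\pm\omega_n$ in (E1). By (P1) and (P2), we have $\lambda(x)-u\in\mathcal K^\circ$ if and only if all $\ell_y(x,u)\ge0$ and, in (E1), $\operatorname{tr}x=\langle\omega_n,u\rangle$.

By (1.1), each $(x,u)\in\mathcal M$ has $x\in\operatorname{conv}\lambda^{-1}(u)$. The spectral or singular-value decomposition then shows that $\mathcal M$ is contained in the convex cone generated by its points

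$$(x,\omega_j),\qquad j\in[k],\ x\in\mathcal O_j,$$

together with $\pm(I,\omega_n)$ in (E1). The functions $\ell_y$ vanish at $\pm(I,\omega_n)$ in (E1), and

$$\ell_y(x,\omega_j)=\min\{j,l\}-\langle x,y\rangle.\tag{3.1}$$

**Part 1.** We factor (3.1) through a cone from Lemma 3.1. The passage from a factorization to a lift is the one in [GPT13].

Define the set of thresholds

$$\mathcal T:=\{t\in\mathbb Z:\ 0\le t\le k,\ t\equiv k\!\!\pmod 2\},\qquad \mathcal T':=\mathcal T\setminus\{k\}.$$

Let $\mathcal T'':=\mathcal T\setminus\{0,k\}$ in (E1) and $\mathcal T'':=\mathcal T\setminus\{0\}$ in (E2). Put $\mathcal H:=\mathcal H(|\mathcal T'|,n,|\mathcal T''|;N)$. Its scalar blocks are indexed by $\mathcal T'$ and its functions $q_t$ by $\mathcal T''$.

We have $|\mathcal T'|=\lfloor k/2\rfloor$. Also $|\mathcal T''|$ equals $\lceil k/2\rceil-1$ in (E1) and $\lceil k/2\rceil$ in (E2). In both cases $\mathcal H$ has rank $r+k$.

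*Points.* For $j\in[k]$ and $x\in\mathcal O_j$, form the block row

$$\Phi_x:=\Big[\ \big(\mathbf 1[s<j\le s+2]\,I_N\big)_{s\in\mathcal T'}\ \Big|\ A_x\ \Big].$$

At most one of the indicators is nonzero, so $G:=\Phi_x^\top\Phi_x$ lies in $\mathbb G$. For $t\in\mathcal T$, put

$$q_t(Y):=\big\|\mathbf 1[j\le t]\,A_xA_x^\top-\Phi_xY\big\|^2.$$

Each $q_t$ is nonnegative and has quadratic part $\langle Y,GY\rangle$. Thus $G$ and $(q_t)_{t\in\mathcal T''}$ define a point $h_x\in\mathcal H$.

The thresholds omitted from $\mathcal T''$ need no coordinates of their own:

- If $t=0$, then $q_0(Y)=\langle Y,GY\rangle$.
- In (E1), let $Y_0$ have last block $I_n$ and all other blocks zero. Then $A_xA_x^\top=x=\Phi_xY_0$, so $q_k(Y)=\langle Y-Y_0,G(Y-Y_0)\rangle$.

Hence, for every $t\in\mathcal T$ and every $Y$, there is a linear functional, nonnegative on $\mathcal H$ and independent of $x$ and $j$, whose value at $h_x$ is $q_t(Y)$.

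*Functionals.* For $l\in[r]$ and $y\in\mathcal O_l$, let $t$ be the largest element of $\mathcal T$ with $t\le l$. It exists because $\mathcal T$ contains $0$ or $1$. Let $\varphi_y$ be the functional just described for this $t$ and the block column

$$Y:=\begin{bmatrix}\big(-\mathbf 1[s\ge t]\,A_yA_y^\top\big)_{s\in\mathcal T'}\\ A_y^\top\end{bmatrix}.$$

The pairs $\{s+1,s+2\}$ with $s\in\mathcal T'$ and $s\ge t$ partition $\{t+1,\dots,k\}$. Therefore $\Phi_xY=A_xA_y^\top-\mathbf 1[j>t]A_yA_y^\top$, and

$$\varphi_y(h_x)=\big\|\mathbf 1[j\le t]\,A_xA_x^\top+\mathbf 1[j>t]\,A_yA_y^\top-A_xA_y^\top\big\|^2.$$

If $j\le t$, then $j\le l$. If $j>t$, then $t+2\in\mathcal T$, so $l\le t+1\le j$. In both cases Lemma 3.2 gives

$$\varphi_y(h_x)=\min\{j,l\}-\langle x,y\rangle=\ell_y(x,\omega_j).\tag{3.2}$$

*The model.* Define the convex cone

$$\mathcal N:=\{z\in\operatorname{span}\mathcal M:\ \exists\,h\in\mathcal H\ \text{ s.t. }\ \varphi_y(h)=\ell_y(z)\text{ for all }y\}.$$

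The equations define a linear subspace of pairs $(z,h)$, so $\mathcal N$ has an $\mathcal H$-lift. By (3.2), $\mathcal N$ contains each $(x,\omega_j)$. In (E1) it contains $\pm(I,\omega_n)$, with $h=0$. Hence $\mathcal M\subseteq\mathcal N$.

Conversely, every point of $\mathcal N$ satisfies all the inequalities $\ell_y\ge0$. In (E1) it also satisfies the trace equation, since it lies in $\operatorname{span}\mathcal M$. So $\mathcal N$ is a model on $\mathcal K_k$. Its section by diagonal matrices is a model for the restricted system.

**Part 2.** Let $\mathcal N$ be any model on $\mathcal K_k$. We first show that each $\ell_y$ is nonnegative on $\mathcal N\cap\operatorname{span}\mathcal M$.

By (P2), there is a point $\bar z=(\bar x,\bar u)\in\mathcal M$ with $\bar u\in\operatorname{ri}\mathcal K_k$ and $\ell_y(\bar z)=0$. Let $z\in\mathcal N\cap\operatorname{span}\mathcal M$. For small $\theta>0$, the point $(1-\theta)\bar z+\theta z$ lies in $\mathcal N$, and its second component lies in $\mathcal K_k$. It therefore belongs to $\mathcal M$, and so $\ell_y(z)\ge0$.

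Identify vectors with diagonal matrices, and list pairs $(x;y)$ in the following order.

1. For $i=1,\dots,k-1$, take $(\omega_i;\ \omega_{i-1}+e_{i+1})$.
2. For $i=k,\dots,n$, take $(\omega_{k-1}+e_i;\ \omega_n-e_i)$ in (E1), and $(\omega_{k-1}+e_i;\ \omega_n-2e_i)$ in (E2).
3. In (E2) only, take $(\omega_{k-1}-e_k;\ \omega_n)$.
4. For $i=k-1,\dots,1$, take $(\omega_{i-1}+e_{i+1};\ \omega_i)$.

There are $r+k$ pairs. In each of them, $x\in\mathcal O_j$ for some $j\in[k]$ and $y\in\mathcal O_l$ for some $l\in[r]$.

For vectors with entries in $\{0,\pm1\}$, the quantity (3.1) is zero exactly when one vector is obtained from the other by setting some entries to zero. This holds whenever $x$ comes from an earlier pair than $y$. It fails when they come from the same pair. Apply Lemma 2.2 with $z_0=0$, the points $(x,\omega_j)$ and the functions $\ell_y$, in the listed order. This gives $\nu\ge r+k$.

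The list contains only diagonal matrices, so the same proof covers the restricted systems. $\square$

**Remark 3.1.** The construction can be written without reference to factorizations. For instance, consider (E1) with $n=2a+1$. For $s\in[a]$, put

$$\delta_s:=u_{2s-1}-u_{2s+1},\qquad\theta_s:=(2s-1)\delta_s+u_{2s}-u_{2s+1}.$$

Introduce $X_1,\dots,X_a\in\mathbb S^n$ with $\operatorname{tr}X_s=\theta_s$ and $x=u_nI+\sum_sX_s$. Let $G$ have scalar blocks $\delta_sI$, off-diagonal blocks $X_s$ and last block $\sum_sX_s$. For $1\le i<a$, let $E_i$ have blocks $\mathbf 1[s\le i]X_s$ and last block $\sum_{s\le i}X_s$, and let $c_i=\sum_{s\le i}\theta_s$.

The condition $(G,(E_i,c_i)_i)\in\mathcal H(a,n,a-1;n)$ defines a model. Indeed, the points $h_x$ have this form, and expanding $\varphi_y$ on these data gives $\ell_y(x,u)$. With $R_i:=\sum_{s\le i}(X_s-X_s^2/\delta_s)$, Schur complements show that strict feasibility means

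$$\delta_s>0\quad(s\in[a]),\qquad R_a\succ0,\qquad \operatorname{tr}\big(R_i-R_iR_a^{-1}R_i\big)>0\quad(1\le i<a).$$

This is one matrix inequality of order $n$ and $n-2$ scalar inequalities. The cone has dimension $\Theta(n^4)$, but there are only $O(n^3)$ free variables, as in the standard model.

### 3.2 Second Result

We now turn to other FTvN systems. A finite reflection group $W$ defines one in which $\mathcal K$ is a closed chamber and $\lambda(x)$ is the point of $Wx$ in $\mathcal K$ (see [Lew96, Gow19]). For any system, let $\rho(\lambda)$ be the least value of $\operatorname{hxc}$ over its models.

**Theorem 3.2.**

1. *For the eigenvalue map of a Euclidean Jordan algebra of rank $n\ge2$, with the trace inner product, $2n-2\le\rho(\lambda)\le11n$.*
2. *There is an absolute constant $c$ such that $r\le\rho(\lambda)\le cr$ for every finite reflection group on $\mathbb R^r$ with no nonzero fixed vector. For every dihedral group, $\rho(\lambda)\le6$.*

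**Remark 3.2.** Part 2 has no semidefinite analogue. A model for the dihedral group of order $2m$ has the regular $m$-gon as a section. By [FS18], any semidefinite lift of it has size $\Omega(\sqrt{\log m})$, although $r=2$.

The dihedral case needs a different construction. It uses the classical formula for the variance of Brownian motion about a linear interpolant, which appears in (3.3).

**Lemma 3.3.** *Let $V\subset\mathbb R^2$ be a set of $m\ge3$ unit vectors. The cone*

$$\mathcal P_V:=\{(x,s)\in\mathbb R^2\times\mathbb R:\ \langle v,x\rangle\le s\ \text{ for all }v\in V\}$$

*has a lift over the rank-three cone $\mathcal H(1,2,0;m-1)$. In particular, every regular polygon has $\operatorname{hxc}\le3$.*

*Proof.* After a rotation, the elements of $V$ have the form $(1-\tau^2,2\tau)/(1+\tau^2)$, with nodes $\tau_1<\dots<\tau_m$. The linear isomorphism

$$(x,s)\mapsto f(\tau):=(s+x_1)\tau^2-2x_2\tau+(s-x_1)$$

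identifies $\mathcal P_V$ with the cone of polynomials of degree at most two that are nonnegative at the nodes. This cone is pointed and polyhedral. A generator of an extreme ray vanishes at two nodes $\alpha<\beta$. After scaling, its value at each node $\tau$ is therefore $|\tau-\alpha||\tau-\beta|/(\beta-\alpha)$.

For a node $\tau$, let $w(\tau)\in L^2(\mathbb R)$ be the indicator function of $[\tau_1,\tau]$. These functions span a Euclidean space, which we identify with $\mathbb R^{m-1}$. Choose $U\in\mathbb R^{(m-1)\times2}$ such that $U(1,\tau)^\top=w(\tau)$ for $\tau\in\{\alpha,\beta\}$. With $\Delta:=\beta-\alpha$, every node $\tau$ satisfies

$$\big\|w(\tau)-U(1,\tau)^\top\big\|^2=\frac{|\tau-\alpha|\,|\tau-\beta|}{\Delta}.\tag{3.3}$$

Indeed, if $\tau$ lies outside $[\alpha,\beta]$ at distance $d$, the left-hand side is $d+d^2/\Delta$. If $\tau=\alpha+\theta\Delta$ with $\theta\in[0,1]$, it is $(1-\theta)^2\theta\Delta+\theta^2(1-\theta)\Delta=\theta(1-\theta)\Delta$.

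Put $G:=[\,I\ \ U\,]^\top[\,I\ \ U\,]\in\mathcal H(1,2,0;m-1)$, and let $y_\tau$ be the column vector $(w(\tau),-1,-\tau)$. Then the left-hand side of (3.3) equals $y_\tau^\top Gy_\tau$. Consequently, the convex cone

$$\{f:\ \deg f\le2,\ \exists\,G\in\mathcal H(1,2,0;m-1)\ \text{ s.t. }\ f(\tau)=y_\tau^\top Gy_\tau\text{ at every node}\}$$

contains every extreme ray of $\mathcal P_V$. Its elements are nonnegative at the nodes, so it equals $\mathcal P_V$. $\square$

*Proof of Theorem 3.2.* We use repeatedly that, in (E1) and (E2), the additional constraint $u\in\mathcal K$ raises the rank by at most $r$.

**Part 1.** Restricting a model to the span of a Jordan frame gives a model for the diagonal restriction of (E1). The lower bound follows from Theorem 3.1.

For the upper bound, decompose the algebra into simple factors of ranks $n_i$. We first show that

$$\mathcal M_i:=\{(x_i,v_i):\ v_i\in\mathbb R^{n_i}_\downarrow,\ \lambda(x_i)\prec v_i\}$$

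satisfies $\operatorname{hxc}(\mathcal M_i)\le9n_i$.

If $n_i\le3$, majorization amounts to a trace equation and bounds on the largest and smallest eigenvalues. Two copies of the cone of squares and $n_i-1$ ordering inequalities then suffice.

If $n_i>3$, the factor consists of real, complex or quaternionic Hermitian matrices [FK94]. It embeds linearly in $\mathbb S^{dn_i}$ for some $d\in\{1,2,4\}$, with each eigenvalue repeated $d$ times. Repeating the entries of both vectors does not change a majorization relation. Theorem 3.1 therefore gives rank at most $(2dn_i-2)+(n_i-1)\le9n_i$.

Majorization is transitive and is preserved by concatenation. Hence $\lambda(x)\prec u$ if and only if there are $v_i$ with $(x_i,v_i)\in\mathcal M_i$ whose concatenation is majorized by $u$. The last condition costs $2n-2$, and the total is at most $11n$.

**Part 2.** For $u\in\operatorname{int}\mathcal K$, the section of any model at $u$ is the $r$-dimensional polytope $\operatorname{conv}Wu$. Lemma 2.2 gives the lower bound.

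A product of models is a model for the product system, so for the upper bound we may assume that $W$ is irreducible. By (P1) and (P2), the constraint to be modeled is

$$\langle gw,x\rangle\le\langle w,u\rangle\quad\text{for all }g\in W\text{ and all generators }w\text{ of extreme rays of }\mathcal K.\tag{3.4}$$

We go through the classification.

*Types $A_r$ and $B_r$.* These are covered by the diagonal cases of Theorem 3.1, with rank $2r$.

*Dihedral groups.* Here $\mathcal K$ has two extreme rays, and (3.4) consists of two constraints of the form in Lemma 3.3. The rank is at most $6$.

*Type $D_r$.* The generators are $\omega_1,\dots,\omega_{r-2}$, $\omega_r$ and $\omega_r-2e_r$. The orbit of $\omega_l$, for $l\le r-2$, consists of its signed permutations. The last two orbits consist of the sign vectors with an even and an odd number of negative entries, respectively.

So (3.4) holds if and only if there are $v\in\mathbb R^r_\downarrow\cap\mathbb R^r_+$ and $v'\in\mathbb R^r_\downarrow$ such that $|x|\prec_{\rm w}v$, $x\prec v'$, and

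$$\langle\omega_l,v\rangle\le\langle\omega_l,u\rangle\quad(l\le r-2),$$

$$\langle2\omega_{r-i}-\omega_r,v'\rangle\le\langle\omega_r,u\rangle-2u_r\mathbf 1[i\text{ odd}]\quad(0\le i\le r).$$

For necessity, take $v=|x|^\downarrow$ and $v'=x^\downarrow$. For sufficiency, note that the left-hand sides are monotone in the respective majorization orders. The rank is at most $3r+3(r-1)+(r-2)+(r+1)<8r$.

*Exceptional groups.* There are six of them, and (3.4) is a finite linear system for each. They affect only the constant $c$. $\square$

**Remark 3.3.** The upper bounds cannot be extended to all FTvN systems, even with $\mathcal K=\mathbb R^2_+$. We use a distance-function construction of a kind familiar from the theory of submetries (cf. [KL22]).

Let $\mathcal D:=\mathbb R\times\mathcal D'\times\{0\}$, where $\mathcal D'$ is a closed convex cone that is not semialgebraic. Write $x=x'+x''$ for the Moreau decomposition with respect to $\mathcal D$ and $\mathcal D^\circ$, and put $\lambda(x):=(\|x'\|,\|x''\|)$. Property (P1) follows from polarity and the Cauchy–Schwarz inequality.

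For (P2), write $y'=\|y'\|v$ and $y''=\|y''\|w$ with orthogonal unit vectors $v\in\mathcal D$ and $w\in\mathcal D^\circ$. If $y'=0$, let $v$ be the first coordinate vector, and if $y''=0$, let $w$ be the last. Then $x=u_1v+u_2w$ attains equality.

The set $\operatorname{conv}\lambda^{-1}((1,0))$ generates the cone $\mathcal D$, so it is not semialgebraic. Homogeneous cones are spectrahedral [Chu03], so every set with a lift over one is semialgebraic. Hence $\rho(\lambda)=\infty$.

We have not determined whether a linear bound holds for every normal decomposition system. In particular, our results do not cover signed singular values under $SO(n)\times SO(n)$.
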